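\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Amin}{|A_{\min}|}
\newcommand{\one}{{\bf 1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large The smallest size in consistent Gibbs partitions of positive index}

\vspace{1cm}

{\bf Abstract}
\end{center}

Mano determined the asymptotic probability that an Ewens--Pitman partition of $n$ elements with $0<\alpha<1$ has no block of size less than $r$. We determine this probability for every consistent Gibbs partition of index $0<\alpha<1$ other than the partition into singletons, with no further assumption on the law of its $\alpha$-diversity. The estimate is uniform over $2\le r\le n$ and has relative error $O(n^{\alpha-1})$. It contains a function of Buchstab type, which affects the leading term exactly when the diversity is bounded away from zero. We deduce necessary and sufficient conditions for a mixed Poisson approximation of the probability and for a power law of Mano's form. For the Ewens--Pitman partition we obtain a uniform error term, and for the normalized generalized gamma partition an explicit stretched exponential law.

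\medskip
\noindent 2020 Mathematics Subject Classification: 60C05, 60G09, 60F10, 05A16

\smallskip
\noindent Keywords: random partition, smallest block, Gibbs partitions, Poisson--Kingman partitions, Buchstab's function, saddle point method.

\section{Introduction}

Gibbs partitions are standard models for the grouping of a sample into species or clusters. When their index is positive, a large sample typically contains many blocks of each small size. This paper concerns the rare event that it contains none.

Let $\Pi$ be an exchangeable random partition of the positive integers, and $\Pi_n$ its restriction to $[n]=\{1,\dots,n\}$. We call $\Pi$ a {\it consistent Gibbs partition of index $\alpha$} if
\begin{equation}
\PP(\Pi_n=\{A_1,\dots,A_k\})=v_{n,k}\prod_{i=1}^k(1-\alpha)_{|A_i|-1}
\label{gibbs}
\end{equation}
for all $n$ and all partitions of $[n]$, where $(x)_j=x(x+1)\cdots(x+j-1)$. All our results are for $0<\alpha<1$. Write $K_n$ for the number of blocks of $\Pi_n$, $|\Pi_n|_j$ for the number of blocks of size $j$, and $\Amin$ for the smallest size. The {\it diversity} $S=\lim K_n/n^\alpha$ exists almost surely in $[0,\infty]$. By a theorem of Gnedin and Pitman \cite{GP}, its law determines the law of $\Pi$ and can be any probability measure on $[0,\infty]$. We call $\Pi$ {\it nontrivial} if $\PP(S<\infty)>0$, which excludes only the partition into singletons. Put
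\[
p_j=\frac{\alpha(1-\alpha)_{j-1}}{j!},\qquad c_r=\sum_{j=1}^{r-1}p_j .
\]
The $p_j$ form Sibuya's distribution, and $\alpha\le c_r<1$ for $r\ge2$.

The smallest size is well understood in the Ewens partition, whose index is zero. There the small multiplicities are nearly independent Poisson variables \cite{AT}, and generalizations of Buchstab's function describe the range $r\asymp n$ \cite{PR,ABT}; see \cite{Ford} for quantitative estimates for permutations. For positive index the closest result is due to Mano \cite[Theorem~4.3 and Corollary~4.2]{Mano}. In the Ewens--Pitman partition, where $v_{n,k}=\prod_{i=1}^{k-1}(\theta+i\alpha)/(\theta+1)_{n-1}$ with $\theta>-\alpha$, he obtained
\begin{equation}
\PP(\Amin\ge r)\sim\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)}\,c_r^{-1-\theta/\alpha}\,n^{-\theta-\alpha}
\label{mano}
\end{equation}
for $2\le r=o(n)$ and for $r\asymp n$. For $r=o(n)$ his method is singularity analysis. It uses the factorization of $v_{n,k}$ into a function of $n$ and a function of $k$, which is special to this family. His Proposition~4.2 covers other consistent Gibbs partitions for $r\asymp n$, when $n!v_{n,k}$ behaves like a power of $n$ for fixed $k$.

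Later work on the Ewens--Pitman partition includes large and precise deviations of block counts \cite{FF,PZ}, a compound Poisson representation \cite{DF}, limit laws for the number of blocks with size of order $n$ \cite{MS}, and fluctuations of the largest size \cite{BFL}. Stufler \cite{Stufler} proved limit theorems, including mixed Poisson limits, for Gibbs partitions with factorized weights. Approximations of general weights $v_{n,k}$ and of their ratios appear in \cite{Cerquetti,AF}. We know of no earlier extension of \eqref{mano} to the whole class \eqref{gibbs}, even for $r=2$.

Our main result, Theorem~\ref{thm:main}, gives this extension for every nontrivial partition, uniformly in $2\le r\le n$ and with relative error $O(n^{\alpha-1})$. Its leading term is
\begin{equation}
\PP(\Amin\ge r)\sim\Omega\Big(s_0,\frac rn\Big)\,\EE\big(1-(c_rS)^{1/\alpha}T\big)_+^n .
\label{lead}
\end{equation}
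Here $T$ is a positive $\alpha$-stable variable independent of $S$, $s_0$ is the essential infimum of $S$, and $\Omega$ is an explicit function of Buchstab type. Mano observed that no such function appears in \eqref{mano}. The reason is that $\Omega(s_0,\cdot)\equiv1$ precisely when $s_0=0$, as in the Ewens--Pitman partition.

Since $|\Pi_n|_j\sim p_jSn^\alpha$ when $0<S<\infty$ \cite[Lemma~3.11]{Pitman2006}, one might expect the mixed Poisson value $\EE e^{-c_rn^\alpha S}$ in place of the expectation in \eqref{lead}. Theorem~\ref{thm:lead} determines exactly when this is correct. It is always so for $\alpha<1/2$, and it can fail for each $\alpha\ge1/2$. Theorem~\ref{thm:tauber} shows that a power law such as \eqref{mano} is equivalent to regular variation of the law of $S$ at zero.

The paper is arranged as follows. Section~2 introduces the two functions in \eqref{lead}. Section~3 treats partitions with a given diversity. Section~4 contains the results for arbitrary diversity and two examples. The proofs are collected in Section~5.

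\section{Two auxiliary functions}

Let $\EE e^{-zT}=e^{-z^\alpha}$, put $\sigma_s=s^{1/\alpha}T$, and let $g$ be the Mittag-Leffler density, that is, the density of $T^{-\alpha}$. We use the following standard facts (see \cite{Pitman2006}). The function $g$ is positive, bounded and smooth on $[0,\infty)$, and $g(0)=1/\Gamma(1-\alpha)$. For $s>0$ the variable $\sigma_s$ has a bounded continuous density, whose value at $1$ is $\alpha sg(s)$. It is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity $s\nu$, where
\[
\nu(y)=ay^{-1-\alpha},\qquad a=\frac{\alpha}{\Gamma(1-\alpha)},\qquad
\bar\nu(x):=\int_x^\infty\nu(y)\,dy=\frac{x^{-\alpha}}{\Gamma(1-\alpha)}.
\]
The sequence $(p_j)$ is decreasing, and
\begin{equation}
p_j=\nu(j)\{1+O(j^{-1})\},\qquad q_j:=1-c_j=\frac{\Gamma(j-\alpha)}{\Gamma(1-\alpha)\Gamma(j)}.
\label{sibuya}
\end{equation}
Below, $L$ is a fixed positive number. Unless otherwise indicated, the constants $C$ and $n_0$ and those implied by $O(\cdot)$ depend only on $\alpha$ and $L$, and estimates involving $n$ are asserted for $n\ge n_0$.

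The first function is
\[
\Psi_n(y)=\EE(1-\sigma_y)_+^n,\qquad 0\le y<\infty,\qquad \Psi_n(\infty)=0,
\]
where $x_+^\beta$ means $x^\beta$ for $x>0$ and $0$ otherwise. For $u\ge0$ let $\zeta=\zeta(u)$ be the unique positive root of $\zeta=1+\alpha u\zeta^\alpha$, and put
\[
I(u)=u\zeta^\alpha+\log\zeta-\zeta+1 .
\]
Then $I(0)=0$ and $I'=\zeta^\alpha\ge1$, so $I(u)\ge u$. Lagrange inversion applied to $\zeta^\alpha$ gives, for small $u$,
\begin{equation}
I(u)=\sum_{k\ge1}\iota_ku^k=u+\frac{\alpha^2}{2}u^2+O(u^3),\qquad
\iota_k=\frac{\alpha^{k-1}}{k^2}\binom{\alpha k}{k-1}.
\label{series}
\end{equation}
The next proposition is proved in Subsection~\ref{ss:contour}.

\begin{pro}\label{pro:psi}
We have $\Psi_n(y)\le e^{-yn^\alpha}$ for all $y\ge0$. For $0\le y\le L$,
\[
\Psi_n(y)=\exp\{-nI(yn^{\alpha-1})\}\Big\{1+O\Big(\frac{1+yn^\alpha}{n}\Big)\Big\}.
\]
\end{pro}

The second function is built from the integrals $\mathcal D_1(x)=1$ and
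\[
\mathcal D_k(x)=\int_{\substack{y_1,\dots,y_k\ge x\\ y_1+\cdots+y_k=1}}\ \prod_{i=1}^ky_i^{-1-\alpha}\,dy_1\cdots dy_{k-1},\qquad k\ge2 .
\]
Up to normalization these are the incomplete Dirichlet integrals with negative parameters used in \cite{Mano}. For $s\ge0$ put $\Omega(s,0)=1$ and
\begin{equation}
\Omega(s,x)=\frac{e^{-s\bar\nu(x)}}{\Gamma(1-\alpha)g(s)}\sum_{k=1}^{\lfloor1/x\rfloor}\frac{(as)^{k-1}}{k!}\,\mathcal D_k(x),\qquad 0<x\le1 .
\label{omega}
\end{equation}
Note that $\Omega(0,x)=1$, whereas for $s>0$ the function $\Omega(s,\cdot)$ is strictly increasing on $(1/2,1]$. The following is proved in Subsection~\ref{ss:omega}.

\begin{pro}\label{pro:omega}
The function $\Omega$ is positive and continuous on $[0,\infty)\times[0,1]$. For $0\le s\le L$ and $x,x'\in[0,1]$,
\[
|\Omega(s,x)-\Omega(s,x')|\le Cs\,|x^{1-\alpha}-(x')^{1-\alpha}| .
\]
\end{pro}

Our approximations are expressed through the product
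\[
\Phi_{n,r}(s)=\Omega(s,r/n)\,\Psi_n(c_rs).
\]

\section{The smallest size given the diversity}

We use the following representation (\cite[Theorem~12]{GP} and \cite[Section~5]{Pitman2003}). Every consistent Gibbs partition of index $\alpha$ is the mixture, over the law of $S$, of consistent Gibbs partitions with laws $\PP_s$, $0\le s\le\infty$. Under $\PP_s$ we have $K_n/n^\alpha\to s$ almost surely. Under $\PP_0$ there is one block, under $\PP_\infty$ all blocks are singletons, and for $0<s<\infty$ the weights are
\begin{equation}
v_{n,k}(s)=\frac{(\alpha s)^{k-1}}{g(s)\,\Gamma(n-k\alpha)}\,\EE(1-\sigma_s)_+^{n-k\alpha-1}.
\label{weights}
\end{equation}
The results of this section are proved in Subsection~\ref{ss:given}.

\begin{thm}\label{thm:given}
Let $0<s\le L$, $2\le r\le n$ and $\varepsilon=(1+sn^\alpha)/n$. Then
\begin{equation}
\PP_s(\Amin\ge r)=\Phi_{n,r}(s)\{1+O(\varepsilon)\}.
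\label{given}
\end{equation}
Moreover, let $\rho=n\zeta(c_rsn^{\alpha-1})$, and let $Z_j$, $j\ge r$, be independent Poisson variables with means $s\rho^\alpha p_j$. Under $\PP_s$, the law of $(|\Pi_n|_j)_{j\ge r}$ given $\Amin\ge r$ is within total variation distance $O(\varepsilon)$ of the law of $(Z_j)_{j\ge r}$ given $\sum_jjZ_j=n$.
\end{thm}

For $s=0$, \eqref{given} holds with no error. The uniformity as $s\to0$ matters, since in the Ewens--Pitman partition the main contribution comes from $s\asymp n^{-\alpha}$. The second assertion is an approximate version, on the event $\{\Amin\ge r\}$, of the conditioning relation that holds for index zero \cite{ABT}.

\begin{exa}
For fixed $s>0$, Proposition~\ref{pro:psi} and \eqref{series} give, uniformly in $2\le r\le n$,
\[
\PP_s(\Amin\ge r)\sim\Omega(s,r/n)\exp\Big\{-\sum_{1\le k\le1/(1-\alpha)}\iota_k(c_rs)^kn^{1-k(1-\alpha)}\Big\}.
\]
For instance, if $\alpha=1/2$, the probability of no singleton is asymptotic to $\exp(-s\sqrt n/2-s^2/32)$.
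\end{exa}

\begin{rem}\label{rem:sharp}
For every fixed $s>0$, the error $O(n^{\alpha-1})$ in \eqref{given} cannot be replaced by $o(n^{\alpha-1})$ uniformly in $r$.
\end{rem}

To integrate \eqref{given} against an arbitrary law we need a bound that is uniform over large diversities.

\begin{pro}\label{pro:large}
There is $\gamma\in(0,1/2)$, depending only on $\alpha$, such that for every $L>0$ and $n\ge n_0(\alpha,L)$,
\[
\sup_{L\le s\le\infty}\PP_s(\Amin\ge2)\le e^{-\gamma Ln^\alpha}.
\]
\end{pro}

\section{Asymptotic behavior of the smallest size}

The results of this section are proved in Subsection~\ref{ss:mix}.

\subsection{General results}

Put
\[
\ell_n=-\log\EE e^{-n^\alpha S},
\]
and let $s_0$ be the essential infimum of $S$. For a nontrivial partition, Jensen's inequality gives $\ell_n\le\ell_1n^\alpha<\infty$, and $\ell_n/n^\alpha\to s_0$.

\begin{thm}\label{thm:main}
Let $0<\alpha<1$, $H>0$ and $L\ge(2H+1)/\gamma$. There are $C$ and $n_0$, depending only on $\alpha$ and $L$, with the following property. For every $n\ge n_0$, every consistent Gibbs partition of index $\alpha$ with $\ell_n\le Hn^\alpha$, and every $2\le r\le n$,
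\[
\left|\frac{\PP(\Amin\ge r)}{\EE[\Phi_{n,r}(S);\,S\le L]}-1\right|\le C\,\frac{1+\ell_n}{n}.
\]
In particular, the estimate applies to every nontrivial partition, with $H=\ell_1+1$, and its right side is $O(n^{\alpha-1})$.
\end{thm}

The constants do not depend on the law of $S$, so this law may also vary with $n$. For a fixed partition the leading term simplifies as follows.

\begin{thm}\label{thm:lead}
Fix a nontrivial consistent Gibbs partition of index $0<\alpha<1$, and let $n\to\infty$.

{\rm(i)} Formula \eqref{lead} holds uniformly in $2\le r\le n$.

{\rm(ii)} If $\ell_n=o(\sqrt n)$, then uniformly in $2\le r\le n$,
\begin{equation}
\PP(\Amin\ge r)\sim\Omega(s_0,r/n)\,\EE e^{-c_rn^\alpha S}.
\label{poisson}
\end{equation}
Conversely, if \eqref{poisson} holds for one fixed $r\ge2$, then $\ell_n=o(\sqrt n)$.
\end{thm}

\begin{rem}
The factor $\Omega(s_0,r/n)$ tends to $1$ if $r=o(n)$. It can be omitted over the whole range of $r$ if and only if $s_0=0$. The condition $\ell_n=o(\sqrt n)$ always holds for $\alpha<1/2$. It is equivalent to $s_0=0$ for $\alpha=1/2$, and for $\alpha>1/2$ it fails whenever $s_0>0$.
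\end{rem}

\subsection{Power laws and the Ewens--Pitman partition}

The next theorem identifies the partitions that obey a law of the form \eqref{mano}.

\begin{thm}\label{thm:tauber}
Let $\beta\ge0$ and let $\mathcal L$ be slowly varying at infinity. For a consistent Gibbs partition of index $0<\alpha<1$ the following are equivalent.
\begin{itemize}
\item[(a)] $\PP(S\le s)\sim s^\beta\mathcal L(1/s)/\Gamma(1+\beta)$ as $s\downarrow0$.
\item[(b)] $\PP(\Amin\ge r)\sim c_r^{-\beta}n^{-\alpha\beta}\mathcal L(n^\alpha)$ as $n\to\infty$, for one fixed $r\ge2$.
\item[(c)] The relation in {\rm(b)} holds uniformly in $2\le r\le n$.
\end{itemize}
\end{thm}

In the Ewens--Pitman partition $S$ has the density
\begin{equation}
\frac{\Gamma(1+\theta)}{\Gamma(1+\theta/\alpha)}\,s^{\theta/\alpha}g(s)
\label{EPdensity}
\end{equation}
\cite[Theorem~3.8]{Pitman2006}. Thus \eqref{mano} is the case $\beta=1+\theta/\alpha$, $\mathcal L=\Gamma(1+\theta)/\Gamma(1-\alpha)$. Theorem~\ref{thm:main} adds an error term.

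\begin{cor}\label{cor:EP}
In the Ewens--Pitman partition with $0<\alpha<1$ and $\theta>-\alpha$, uniformly in $2\le r\le n$,
\[
\PP(\Amin\ge r)=\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)}\,c_r^{-1-\theta/\alpha}\,n^{-\theta-\alpha}\{1+O_{\alpha,\theta}(n^{-\alpha})\}.
\]
\end{cor}

\subsection{The normalized generalized gamma partition}

In this partition \cite{Pitman2003,LMP} the diversity has the density $\exp(\tau^\alpha-\tau s^{-1/\alpha})g(s)$, where $\tau>0$. The case $\alpha=1/2$ is the normalized inverse Gaussian partition.

\begin{cor}\label{cor:NGG}
In the normalized generalized gamma partition with fixed $0<\alpha<1$ and $\tau>0$, uniformly in $2\le r\le n$,
\[
\PP(\Amin\ge r)\sim\frac{e^{\tau^\alpha}}{\Gamma(1-\alpha)c_rn^\alpha}\sqrt{\frac{2\pi\alpha\lambda}{1+\alpha}}\;e^{-(1+\alpha)\lambda},
\qquad \lambda=c_r^{\frac1{1+\alpha}}\Big(\frac{\tau n}{\alpha}\Big)^{\frac{\alpha}{1+\alpha}} .
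\]
\end{cor}

\begin{rem}
The case $r=n$ is the probability of a single block. In the Ewens--Pitman partition, $\PP(K_n=1\mid\Amin\ge r)\to1$ as soon as $r\to\infty$. Since $1-c_r\asymp r^{-\alpha}$, Corollary~\ref{cor:NGG} shows that in the normalized generalized gamma partition this happens if and only if $r/n^{1/(1+\alpha)}\to\infty$.
\end{rem}

\section{Proofs}

\subsection{Proofs for $\Psi_n$ and the weights}\label{ss:contour}

For $s>0$ and $0\le\kappa<n+1$ put
\begin{equation}
J_n(s,\kappa)=\frac{n!\,\EE(1-\sigma_s)_+^{n-\kappa}}{\Gamma(n+1-\kappa)}
=\frac{n!}{2\pi i}\int e^{z-sz^\alpha}z^{\kappa-n-1}\,dz ,
\label{J}
\end{equation}
where the integral is along a vertical line in $\Re z>0$. The second equality is Laplace inversion at $t=1$. Indeed, the continuous function $t\mapsto\EE(t-\sigma_s)_+^{n-\kappa}/\Gamma(n+1-\kappa)$ has the transform $e^{-sz^\alpha}z^{\kappa-n-1}$, which is integrable on such lines. We evaluate \eqref{J} by the saddle point method \cite[Chapter~VIII]{FS}, keeping a free parameter $c$ in the radius of the contour.

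\begin{lem}\label{lem:saddle}
Let $0<s\le L$ and $0<c\le1$, and put
\[
u=csn^{\alpha-1},\qquad \rho=n\zeta(u),\qquad X=s\rho^\alpha,\qquad \mu=(1-c)X .
\]
There is a number $\Theta=1+O(X/n)$, not depending on $\kappa$, such that for $0\le\kappa<n+1$,
\[
J_n(s,\kappa)=\Theta\,e^{-nI(u)}\rho^\kappa e^{-\mu}\Big\{1+O\Big(\frac{1+(\kappa-\alpha\mu)^2}{n}\Big)\Big\}.
\]
\end{lem}

\begin{proof}
We have $\rho=n+\alpha cX$. Choose $n_0$ so that $\rho\le2n$ and $X\le n/\pi^2$. Deform the line in \eqref{J} into the circle $|z|=\rho$ together with the two sides of $(-\infty,-\rho]$. To justify this, take a small $\eta>0$ with $\alpha(\pi/2+\eta)<\pi/2$. On large connecting arcs the integrand decays faster than any power, because of $e^{-sz^\alpha}$ where $|\arg z|\le\pi/2+\eta$, and because of $e^z$ elsewhere.

Put $z=\rho e^{i\phi}$ and $\delta=\kappa-\alpha\mu$. Since $\rho-\alpha X-n=-\alpha\mu$, the circle contributes
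\begin{equation}
n!\,e^{\rho-X}\rho^{\kappa-n}\,\frac1{2\pi}\int_{-\pi}^{\pi}e^{Q(\phi)+i\delta\phi}\,d\phi,
\label{circle}
\end{equation}
where
\[
Q(\phi)=\rho(e^{i\phi}-1-i\phi)-X(e^{i\alpha\phi}-1-i\alpha\phi).
\]
Let $Q_0(\phi)=n(e^{i\phi}-1-i\phi)$, for which $(2\pi)^{-1}\int_{-\pi}^\pi e^{Q_0}d\phi=n^ne^{-n}/n!\asymp n^{-1/2}$. We have $\Re Q_0\le-2n\phi^2/\pi^2$ and $|Q-Q_0|\le X\phi^2$. Hence $\Re Q\le-n\phi^2/\pi^2$ and $|e^Q-e^{Q_0}|\le X\phi^2e^{-n\phi^2/\pi^2}$. It follows that
\[
\frac1{2\pi}\int_{-\pi}^\pi e^Q\,d\phi=\Theta\,\frac{n^ne^{-n}}{n!},\qquad \Theta=1+O(X/n).
\]
Further, $\Re Q$ is even, $\Im Q$ is odd, and $|\Im Q|\le Cn|\phi|^3$. Therefore
\[
\int_{-\pi}^\pi\phi\,e^Q\,d\phi=i\int_{-\pi}^\pi\phi\,e^{\Re Q}\sin(\Im Q)\,d\phi=O(n^{-3/2}).
\]
As $|e^{i\delta\phi}-1-i\delta\phi|\le\delta^2\phi^2/2$, we get $\int_{-\pi}^\pi e^Q(e^{i\delta\phi}-1)d\phi=O((|\delta|+\delta^2)n^{-3/2})$. Also $cX=nu\zeta(u)^\alpha$, so that
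\[
e^{\rho-X}\rho^{\kappa-n}n^ne^{-n}=e^{-nI(u)}\rho^\kappa e^{-\mu}.
\]
Thus \eqref{circle} has the asserted form. Since $\kappa<n+1$, the two rays contribute at most $n!\rho^{\kappa-n-1}\int_\rho^\infty e^{-t+Lt^\alpha}dt$ in absolute value. Relative to the main term this is $O(e^{X-\rho})=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:psi}]
The bound follows from $(1-\sigma_y)_+^n\le e^{-n\sigma_y}$. The estimate is trivial for $y=0$. For $y>0$ it is Lemma~\ref{lem:saddle} with $s=y$, $c=1$ and $\kappa=0$.
\end{proof}

We record a second consequence. Let $m=(m_j)$ satisfy $\sum jm_j=n$ and $\sum m_j=k$, and let $\PP_s(m)$ be the probability that $|\Pi_n|_j=m_j$ for all $j$. By \eqref{gibbs} and \eqref{weights},
\[
\PP_s(m)=\frac{s^kJ_n(s,1+\alpha k)}{\alpha sg(s)}\prod_j\frac{p_j^{m_j}}{m_j!}.
\]
So, for any $c\in(0,1]$ and in the notation of Lemma~\ref{lem:saddle},
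\begin{equation}
\PP_s(m)=\frac{\rho\,e^{-nI(u)}}{\alpha sg(s)}\;e^{-\mu}\prod_j\frac{(Xp_j)^{m_j}}{m_j!}\;
\Big\{1+O\Big(\frac{1+X+(k-\mu)^2}{n}\Big)\Big\}.
\label{point}
\end{equation}

\subsection{Proofs for $\Omega$}\label{ss:omega}

Let $0<s\le L$ and $0<x\le1$. Consider a Poisson process $\mathcal N$ on $[x,\infty)$ with intensity $s\nu$. Let $N$ be the number of its points, $W$ their sum, and $M$ the largest point, with $M=x$ if $N=0$. We single out the largest point, as in Perman's work on the jumps of subordinators \cite{Perman}. The Mecke formula gives, for $G\ge0$,
\begin{equation}
\EE[G(\mathcal N);N\ge1]=s\,\EE\int_M^\infty G(\mathcal N\cup\{y\})\,\nu(y)\,dy .
\label{mecke}
\end{equation}
With $\nu_x=\nu\one_{[x,\infty)}$, the density of $W$ on $(0,\infty)$ is
\[
h_x(t)=e^{-s\bar\nu(x)}\sum_{k\ge1}\frac{s^k}{k!}\,\nu_x^{*k}(t).
\]
By symmetry, $\nu_x^{*k}(t)$ is $k$ times the part of the convolution integral in which the last coordinate is the largest. Hence, for every $t>0$,
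\begin{equation}
h_x(t)=sa\,\EE F_t,\qquad F_t:=(t-W)^{-1-\alpha}\one\{t-W\ge M\}.
\label{hF}
\end{equation}
Comparison with \eqref{omega} gives
\begin{equation}
h_x(1)=\alpha sg(s)\,\Omega(s,x).
\label{hO}
\end{equation}

Put $R=1+M^{-1}\one\{W\ge1/8\}$, so that $F_t\le CR^2$ for $t\ge1/2$. Each moment of $R$ is bounded uniformly in $s\le L$ and $x$. To see this, let $0<y\le1$ and let $W_y$ be the sum of the points not exceeding $y$. Then
\[
\PP(M\le y,\ W\ge1/8)\le e^{-1/(8y)}\,\EE e^{W_y/y}\le\exp\Big\{-\frac1{8y}+\frac{2L}{y}\int_0^yt\,\nu(t)\,dt\Big\},
\]
and the last term in the exponent is $Cy^{-\alpha}$.

The next lemma says that $\EE F_1$ is stable when the points are moved slightly. We use it both for $\Omega$ and for the passage to integer sizes.

\begin{lem}\label{lem:perturb}
Let $D=d_0+d_1N$ with constants $d_0\ge d_1\ge0$. Suppose that random variables $U',M',F'$ satisfy, for a constant $C_0$,
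\begin{itemize}
\item[(i)] $|U'-(1-W)|+|M'-M|\le D$;
\item[(ii)] $0\le F'\le C_0R^2$, and $F'=0$ if $N\ge1$ and $U'<M'$;
\item[(iii)] $|F'(U')^{1+\alpha}-1|\le C_0D/U'$ if $U'>0$ and either $N=0$ or $U'>M'$.
\end{itemize}
Then $\EE|F'-F_1|\le C\,\EE D$, where $C$ depends only on $\alpha$, $L$ and $C_0$.
\end{lem}

\begin{proof}
Put $U=1-W$ and $B=\{N\ge1,\ |U-M|\le D\le1/4\}$. We claim that
\begin{equation}
|F'-F_1|\le CR^3D+CR^2\one_B .
\label{claim}
\end{equation}
The left side is always at most $CR^2$, so we may assume that $D\le1/(4R)$ and that $B$ fails. If $N\ge1$ and $U<M-D$, then $U'<M'$ and $F'=F_1=0$. Otherwise $N=0$ or $U>M+D$, and in the latter case $U'>M'$. In both cases $U\ge M$, so $F_1=U^{-1-\alpha}$. We have $U>7/8$ if $W<1/8$, and $U\ge M\ge1/R$ if $W\ge1/8$. Thus $U\ge1/(2R)$ and $U'\ge1/(4R)$. Now (i), (iii) and the mean value theorem give $|F'-U^{-1-\alpha}|\le CR^3D$. This proves \eqref{claim}.

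By \eqref{mecke},
\[
\EE[R^2;B]\le s\,\EE\int_M^\infty(1+y^{-1})^2\,\one\{|1-W-2y|\le D+d_1\le1/4\}\,\nu(y)\,dy .
\]
Where the integrand is nonzero, $y\ge5/16$ if $W<1/8$, and $y\ge M\ge1/R$ otherwise. So the integrand is at most $CR^4$. It vanishes outside an interval of length $D+d_1\le2D$. Hence $\EE|F'-F_1|\le C\,\EE[R^4D]\le C(\EE D^2)^{1/2}$. Since $N$ is Poisson, $(\EE D^2)^{1/2}\le d_0+d_1(1+\EE N)\le2\,\EE D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:omega}]
Let $0<s\le L$. For $x\le1/2\le t\le1$, apply Lemma~\ref{lem:perturb} with $F'=F_t$, $U'=t-W$, $M'=M$ and $D=1-t$. By \eqref{hF},
\begin{equation}
|h_x(t)-h_x(1)|\le Cs(1-t).
\label{lip}
\end{equation}
Therefore $|h_x(1)-\eta^{-1}\PP(1-\eta<W\le1)|\le Cs\eta$ for $0<\eta\le1/2$. As $x\to0$, $W$ converges in law to $\sigma_s$. Letting first $x\to0$ and then $\eta\to0$ gives $h_x(1)\to\alpha sg(s)$, that is, $\Omega(s,x)\to1$.

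For $k\ge2$, singling out the smallest coordinate gives
\[
\nu_x^{*k}(1)=k\int_x^1\nu(y)\,\nu_y^{*(k-1)}(1-y)\,dy .
\]
Hence $x\mapsto h_x(1)$ is locally absolutely continuous on $(0,1]$, and almost everywhere it satisfies an analogue of Buchstab's equation:
\[
\frac{d}{dx}h_x(1)=s\,\nu(x)\{h_x(1)-h_x(1-x)\}.
\]
The right side is $O(s^2x^{-\alpha})$. For $x\le1/2$ this follows from \eqref{lip}. For $x>1/2$ it follows from $h_x(1-x)=0$ and $h_x(1)\le Cs$. Integrating and using \eqref{hO} proves the stated inequality, which is trivial for $s=0$. For each $x$ the function $\Omega(\cdot,x)$ is positive and continuous, so the inequality also gives joint continuity.
\end{proof}

\subsection{Proofs for a given diversity}\label{ss:given}

We first prove a local limit estimate. In the setting of Theorem~\ref{thm:given}, use the notation of Lemma~\ref{lem:saddle} with $c=c_r$. Then $\EE Z_j=Xp_j$, $\sum_{j\ge r}\EE Z_j=\mu$, and $(1+X)/n\le2\varepsilon$.

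\begin{lem}\label{lem:local}
Put $Y=\sum_{j\ge r}jZ_j$ and $N=\sum_{j\ge r}Z_j$. Then
\[
\rho\,\PP(Y=n)=\alpha sg(s)\,\Omega(s,r/n)\{1+O(\varepsilon)\},\qquad
\EE[(N-\mu)^2\mid Y=n]\le C(1+\mu).
\]
\end{lem}

\begin{proof}
For $j\ge2$ put $y_j=\{\Gamma(j)/\Gamma(j-\alpha)\}^{1/\alpha}$, so that $\bar\nu(y_j)=q_j$ by \eqref{sibuya}. The number $\log y_j$ is the slope of the convex function $\log\Gamma$ over $[j-\alpha,j]$. Hence $j-1\le y_j\le j$.

Take the process of Subsection~\ref{ss:omega} with $x=y_r/\rho\le1$. Realize $Z_j$ as the number of its points $y$ with $y_j\le\rho y<y_{j+1}$. The mean of this number is $s\rho^\alpha(q_j-q_{j+1})=Xp_j$, as required, and the two meanings of $N$ agree. A point $y$ counted by $Z_j$ satisfies $|\rho y-j|\le1$, and hence $\rho y/2\le j\le2\rho y$. Let $M^*$ be the largest $j$ with $Z_j>0$, with $M^*=r$ if $N=0$. Put
\[
U'=\frac{n-Y}{\rho},\qquad M'=\frac{M^*}{\rho},\qquad
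F'=\frac{\rho^{1+\alpha}\,p_{n-Y}}{a(1+Z_{n-Y})}\ \text{ if }n-Y\ge M^*,
\]
and $F'=0$ otherwise.

Write $Z=(Z_j)$ and let $e_j$ be the $j$-th unit vector. For $G\ge0$ we have $\EE[G(Z);Z_j\ge1]=Xp_j\,\EE[G(Z+e_j)/(1+Z_j)]$. Apply this to $G=f(N)\one\{Y=n,\,M^*=j\}$, where $f\ge0$, and sum over $j\ge r$. The result is
\begin{equation}
\rho\,\EE[f(N);Y=n]=sa\,\EE[f(N+1)F'].
\label{discrete}
\end{equation}

We check the hypotheses of Lemma~\ref{lem:perturb} with $D=(\rho-n+1+N)/\rho$. Condition (i) follows from $|Y-\rho W|\le N$ and $|M^*-\rho M|\le1$. For (ii), note that $F'\le C(U')^{-1-\alpha}\one\{U'\ge M'\}$. If $W<1/8$, then $Y\le2\rho W<\rho/4$, so $U'\ge1/4$. If $W\ge1/8$, then $M'\ge M/2\ge1/(2R)$. In either case $F'\le CR^2$. In the situation of (iii) we have $n-Y\ge M^*$ and $Z_{n-Y}=0$. So \eqref{sibuya} gives $F'(U')^{1+\alpha}=1+O(1/(\rho U'))$, and $1/\rho\le D$.

Since $\EE D=(\alpha cX+1+\mu)/\rho\le2\varepsilon$, Lemma~\ref{lem:perturb} together with \eqref{hF}, \eqref{hO} and \eqref{discrete} yields
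\[
\rho\,\PP(Y=n)=\alpha sg(s)\{\Omega(s,x)+O(\varepsilon)\}.
\]
The ratio of $x$ to $r/n$ lies between $1-1/r-O(\varepsilon)$ and $1$. Consequently
\[
0\le(r/n)^{1-\alpha}-x^{1-\alpha}\le(r/n)^{1-\alpha}\{r^{-1}+O(\varepsilon)\}\le n^{\alpha-1}+O(\varepsilon).
\]
By Proposition~\ref{pro:omega}, $\Omega(s,x)=\Omega(s,r/n)+O(\varepsilon)$, and $\Omega$ is bounded away from zero on $[0,L]\times[0,1]$. This proves the first assertion. By \eqref{discrete} and the Cauchy--Schwarz inequality,
\[
\rho\,\EE[(N-\mu)^2;Y=n]\le Cs\,\{\EE(N+1-\mu)^4\}^{1/2}\le Cs(1+\mu).
\]
Dividing by $\rho\,\PP(Y=n)\ge s/C$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
Let $\sum jm_j=n$ and $m_j=0$ for $j<r$. Then \eqref{point} with $c=c_r$ reads
\[
\PP_s(m)=\frac{\rho\,e^{-nI(u)}}{\alpha sg(s)}\,\PP(Z=m)\{1+\Delta(m)\},
\]
and Lemma~\ref{lem:local} gives $\EE[\,|\Delta(Z)|\mid Y=n]=O(\varepsilon)$. Summing over these $m$ and using the lemma again, we obtain
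\[
\PP_s(\Amin\ge r)=\Omega(s,r/n)\,e^{-nI(c_rsn^{\alpha-1})}\{1+O(\varepsilon)\}.
\]
By Proposition~\ref{pro:psi} this is \eqref{given}. The density of the first conditional law in the theorem with respect to the second is $(1+\Delta)/\EE[1+\Delta(Z)\mid Y=n]$, which gives the total variation bound.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sharp}]
Let $r=\lfloor n/2\rfloor+1$. The events $\{\Amin\ge r\}$ and $\{\Amin\ge n\}$ coincide, so it suffices to show that $\log\{\Phi_{n,r}(s)/\Phi_{n,n}(s)\}\asymp n^{\alpha-1}$. Differentiating \eqref{J} and applying Lemma~\ref{lem:saddle} with $c=1$ gives, for $0<y\le s$,
\[
-\frac{\Psi_n'(y)}{\Psi_n(y)}=\frac{J_n(y,\alpha)}{J_n(y,0)}=n^\alpha\{1+\alpha^2yn^{\alpha-1}+o(n^{\alpha-1})\}.
\]
Integrate this over $[c_rs,c_ns]$. On this interval $y\to s$, and its length is $sn^{-\alpha}\{\bar\nu(r/n)-\bar\nu(1)+O(1/n)\}$. By \eqref{omega}, $\log\{\Omega(s,r/n)/\Omega(s,1)\}=-s\{\bar\nu(r/n)-\bar\nu(1)\}$. Adding the two contributions gives
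\[
\log\frac{\Phi_{n,r}(s)}{\Phi_{n,n}(s)}\sim\frac{\alpha^2s^2(2^\alpha-1)}{\Gamma(1-\alpha)}\,n^{\alpha-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:large}]
The case $s=\infty$ is trivial, so let $L\le s<\infty$. By \eqref{gibbs}, given $K_n=k$ the block sizes in uniformly random order are distributed as $k$ independent Sibuya variables conditioned to have sum $n$. This is Kolchin's representation \cite[Section~1.5]{Pitman2006}. Form $\lfloor k/2\rfloor$ disjoint pairs of these variables, and condition on the sum of each pair. The pairs are then independent. A pair with sum $l\ge2$ contains a $1$ with probability at least
\[
\frac{p_1p_{l-1}}{\sum_{i=1}^{l-1}p_ip_{l-i}}\ge\frac{\alpha\,p_{l-1}}{2p_{\lceil l/2\rceil}}.
\]
By \eqref{sibuya} this is at least $1-b^2$ for some $b\in(0,1)$ depending only on $\alpha$. Hence
\begin{equation}
\PP_s(\Amin\ge2)\le b^{-1}\,\EE_sb^{K_n}.
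\label{pairs}
\end{equation}

Next we show that $\EE_sb^{K_n}\le\EE_Lb^{K_n}$, using the backward chain of block counts as in \cite{GP}. For $l\ge n$ the function $f_l(k)=\EE_s[b^{K_n}\mid K_l=k]$, $1\le k\le l$, does not depend on $s$, by \eqref{gibbs}. Given $\Pi_l$, the element $l+1$ opens a new block with a probability that depends only on $K_l$. So $f_{l+1}(k)$ is a weighted average of $f_l(k-1)$ and $f_l(k)$, where an index outside $[1,l]$ has weight zero. Since $f_n$ is nonincreasing, induction gives $f_{l+1}(k+1)\le f_l(k)\le f_{l+1}(k)$, and every $f_l$ is nonincreasing. For $s>L$ take independent block counts $K_l$ and $K_l'$ under $\PP_L$ and $\PP_s$ respectively. Then $\PP(K_l\le K_l')\to1$ as $l\to\infty$, and
\[
\EE_sb^{K_n}=\EE f_l(K_l')\le\EE f_l(K_l)+o(1)=\EE_Lb^{K_n}+o(1).
\]

Finally apply \eqref{point} with $s=L$ and $c=1-b$, so that $\mu=bX$. The factor in braces is $O(n)$ and $I(u)\ge u$. Therefore
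\[
\EE_Lb^{K_n}\le Cn^2e^{-(1-b)Ln^\alpha}\sum_me^{-bX}\prod_j\frac{(bXp_j)^{m_j}}{m_j!}\le Cn^2e^{-(1-b)Ln^\alpha}.
\]
With \eqref{pairs} this proves the assertion for $\gamma=(1-b)/2$.
\end{proof}

\subsection{Proofs for arbitrary diversity}\label{ss:mix}

Put $\Lambda(t)=-\log\EE e^{-tS}$. By monotonicity and Jensen's inequality,
\begin{equation}
\alpha\ell_n\le\Lambda(c_rn^\alpha)\le\ell_n,\qquad r\ge2 .
\label{Lambda}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{pro:psi} and \ref{pro:omega},
\[
C^{-1}e^{-2sn^\alpha}\le\Phi_{n,r}(s)\le Ce^{-\alpha sn^\alpha},\qquad 0\le s\le L .
\]
Let $V=\EE[\Phi_{n,r}(S);S\le L]$. Since $L\ge H+1$ and $\EE e^{-2n^\alpha S}\ge e^{-2\ell_n}$,
\begin{equation}
V\ge C^{-1}\big(e^{-2\ell_n}-e^{-2Ln^\alpha}\big)\ge(2C)^{-1}e^{-2\ell_n}.
\label{V}
\end{equation}
Theorem~\ref{thm:given} and Proposition~\ref{pro:large} give
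\[
|\PP(\Amin\ge r)-V|\le\frac Cn\,\EE[(1+n^\alpha S)\Phi_{n,r}(S);S\le L]+e^{-\gamma Ln^\alpha}.
\]
The last term is at most $e^{-n^\alpha-2\ell_n}$, which is $O(V/n)$ by \eqref{V}. In $\EE[n^\alpha S\,\Phi_{n,r}(S);S\le L]$, the event $n^\alpha S\le4\ell_n/\alpha$ contributes at most $4\ell_nV/\alpha$. On its complement,
\[
n^\alpha S\,\Phi_{n,r}(S)\le Ce^{-\alpha n^\alpha S/2}\le Ce^{-2\ell_n}=O(V).
\]
These bounds add up to $O((1+\ell_n)V/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lead}]
Apply Theorem~\ref{thm:main} with $H=\ell_1+1$ and with $L$ so large that also $\alpha L>H$. Since $s_0\le\ell_1$, we have $L>s_0+1$.

(i) Let $0<\eta<1/3$. Proposition~\ref{pro:psi} gives
\[
\EE[\Psi_n(c_rS);S>s_0+3\eta]\le e^{-c_r(s_0+3\eta)n^\alpha}.
\]
As $\Psi_n$ is decreasing, the same proposition and \eqref{series} give, for large $n$ and all $r\ge2$,
\[
\EE\Psi_n(c_rS)\ge\PP(S\le s_0+\eta)\,\Psi_n(c_r(s_0+\eta))\ge e^{-c_r(s_0+2\eta)n^\alpha}.
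\]
So the law of $S$ weighted by $\Psi_n(c_rS)$ and normalized concentrates at $s_0$, uniformly in $r$. On $[0,L]\times[0,1]$ the function $\Omega$ is uniformly continuous and bounded away from zero. Hence $V\sim\Omega(s_0,r/n)\,\EE\Psi_n(c_rS)$ uniformly in $r$, which gives \eqref{lead}.

(ii) Put $\xi=c_rn^\alpha S$, and let $\tilde\PP$ have density $e^{-\xi}/\EE e^{-\xi}$ with respect to $\PP$. By (i), \eqref{poisson} is equivalent to $\tilde\EE[e^\xi\Psi_n(c_rS)]\to1$. By \eqref{Lambda},
\begin{equation}
\tilde\PP(\xi>t)\le e^{\ell_n-t},
\label{tilt}
\end{equation}
so $\tilde\PP(S>L)\to0$. The variable $e^\xi\Psi_n(c_rS)$ lies in $[0,1]$. Uniformly on $\{S\le L\}$ and in $r$, it equals
\[
\exp\Big\{-\Big(\frac{\alpha^2}{2}+o(1)\Big)\frac{\xi^2}{n}+o(1)\Big\}.
\]
Thus \eqref{poisson} holds if and only if $\xi/\sqrt n\to0$ in $\tilde\PP$-probability. If $\ell_n=o(\sqrt n)$, this holds uniformly in $r$ by \eqref{tilt}.

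Conversely, suppose that it holds for a fixed $r$, and put $t_n=c_rn^\alpha$. For every $\eta>0$ and all large $n$,
\[
e^{\Lambda(t_n)-\Lambda(t_{2n})}=\tilde\EE e^{-(2^\alpha-1)\xi}\ge\tfrac12e^{-\eta\sqrt n}.
\]
Hence $\Lambda(t_{2n})-\Lambda(t_n)=o(\sqrt n)$. Summing along powers of two and using monotonicity gives $\Lambda(t_n)=o(\sqrt n)$. By \eqref{Lambda}, $\ell_n=o(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tauber}]
Each of the three statements implies that the partition is nontrivial. By Karamata's Tauberian theorem \cite[Section~XIII.5]{Feller}, (a) is equivalent to
\begin{equation}
\EE e^{-tS}\sim t^{-\beta}\mathcal L(t),\qquad t\to\infty .
\label{karamata}
\end{equation}
If \eqref{karamata} holds, then $s_0=0$ and $\ell_n=O(\log n)$. Since $\mathcal L(c_rn^\alpha)\sim\mathcal L(n^\alpha)$ uniformly for $c_r\in[\alpha,1]$, (c) follows from \eqref{poisson}. Clearly (c) implies (b).

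Assume (b), and put $t_n=c_rn^\alpha$. By \eqref{lead} and Proposition~\ref{pro:psi}, $\PP(\Amin\ge r)\le(1+o(1))e^{-\Lambda(t_n)}$. So \eqref{Lambda} gives $\ell_n=O(\log n)$, and \eqref{poisson} applies. It shows that \eqref{karamata} holds along the sequence $(t_n)$. As $t_{n+1}/t_n\to1$ and $\EE e^{-tS}$ is monotone in $t$, \eqref{karamata} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:EP}]
By \eqref{EPdensity}, $\ell_n=O(\log n)$, so the relative error in Theorem~\ref{thm:main} is $O(n^{-1}\log n)$. For $s\le L$, Propositions~\ref{pro:psi} and \ref{pro:omega} and \eqref{series} give
\[
g(s)\,\Phi_{n,r}(s)=\frac{e^{-c_rsn^\alpha}}{\Gamma(1-\alpha)}\Big\{1+O\Big(s+\frac{1+s^2n^{2\alpha}}{n}\Big)\Big\}.
\]
Multiply by $s^{\theta/\alpha}\Gamma(1+\theta)/\Gamma(1+\theta/\alpha)$, integrate over $[0,L]$, and substitute $y=c_rsn^\alpha$. The main term is the stated one up to an exponentially small relative error. The remainder has relative size $O(n^{-\alpha}+n^{-1})$, uniformly in $r$ because $c_r\ge\alpha$.
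\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:NGG}]
For $t>0$ put $\lambda=(\tau/\alpha)^{\alpha/(1+\alpha)}t^{1/(1+\alpha)}$. The substitution $s=\lambda y/t$ gives
\[
\EE e^{-tS}=e^{\tau^\alpha}\,\frac\lambda t\int_0^\infty e^{-\lambda(y+\alpha y^{-1/\alpha})}\,g(\lambda y/t)\,dy .
\]
The convex function $y+\alpha y^{-1/\alpha}$ has its minimum $1+\alpha$ at $y=1$, with second derivative $(1+\alpha)/\alpha$ there. As $t\to\infty$ we have $\lambda\to\infty$ and $\lambda/t\to0$. Since $g$ is bounded and continuous, Laplace's method yields
\[
\EE e^{-tS}\sim\frac{e^{\tau^\alpha}}{\Gamma(1-\alpha)\,t}\sqrt{\frac{2\pi\alpha\lambda}{1+\alpha}}\;e^{-(1+\alpha)\lambda}.
\]
In particular $\ell_n=O(n^{\alpha/(1+\alpha)})=o(\sqrt n)$. As $s_0=0$, the assertion is \eqref{poisson} with $t=c_rn^\alpha$.
\end{proof}

\end{document}
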